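# Defeasible Modalities over Frames of Bounded Width

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The defeasible necessity operator of Britz and Varzinczak quantifies over the most normal accessible worlds. The preference order behind it has no modality of its own, and over the system K it leaves the complexity of reasoning unchanged. We ask whether the operator always preserves decidability, and show that it does not. Our examples are the Gödel–Löb logics of width at most $n$, which are unimodal and finitely axiomatizable, with NP-complete satisfiability. For every $n\geq4$, the formulae with defeasible modalities that are valid on their frames are not recursively enumerable. For $n=2,3$ satisfiability is not multiply recursive (we leave its decidability open), and for $n=1$ it is PSPACE-complete. If the preference order must be ranked, satisfiability is PSPACE-complete for every $n$.

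## 1. INTRODUCTION AND MOTIVATION

In the tradition of Kraus, Lehmann and Magidor [11, 12], defeasible statements are interpreted through an order that compares situations by their normality. Britz and Varzinczak [2] placed such an order on the worlds of a Kripke model and used it to weaken necessity: their defeasible box requires a formula to hold only at the most normal accessible worlds. They gave a tableau calculus for the system K, observed that polynomial space still suffices, and proposed the study of other modal systems.

Since the order is kept out of the syntax, one might expect it to be computationally harmless. This suggests a question. *If a class of frames has a decidable modal logic, does its logic remain decidable when defeasible modalities are added?*

For a concrete setting, take a terminating run of $n$ sequential processes that exchange messages. Causality is a finite strict partial order on its events, in which at most $n$ events are pairwise incomparable. Necessity now means "at all later events", and defeasible necessity means "at the most normal later events". The classical logic of these orders is the Gödel–Löb logic of width $n$, whose satisfiability problem is no harder than the propositional one.

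In this paper we show that these logics answer the question negatively. We obtain the following bounds for satisfiability.

| Width | Classical language | Defeasible, ranked orders | Defeasible, all preference orders |
|---|---|---|---|
| $n=1$ | NP-complete | PSPACE-complete | PSPACE-complete |
| $n=2,3$ | NP-complete | PSPACE-complete | $\mathbf F_{\omega^\omega}$-hard |
| $n\geq4$ | NP-complete | PSPACE-complete | undecidable |

From width four on, the valid formulae are not recursively enumerable. Hence no calculus with finite, mechanically checkable proofs is sound and complete for them. The language is that of [2] with a single accessibility relation. The last two columns show that the difficulty comes from allowing orders that are not ranked.

We recall the logics of bounded width in Section 2 and the preferential semantics in Section 3. Section 4 encodes a queue that may lose messages, and Section 5 uses the preference order to prevent the losses. Section 6 treats the decidable cases. Related work is discussed in Section 7 and open problems in Section 8. Proofs are collected in the Appendix.

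## 2. MODAL LOGICS OF BOUNDED WIDTH

A *frame* is a pair $\langle W,R\rangle$ with $W\neq\emptyset$ and $R\subseteq W\times W$. We write $R(w)$ for the set of successors of $w$, and say that $w$ *sees* them. Two distinct worlds are *incomparable* if neither sees the other. An *antichain* is a set of pairwise incomparable worlds.

DEFINITION 1. *For $n\geq1$, $\mathcal F_n$ is the class of transitive frames that have no infinite path $w_0Rw_1R\cdots$ and in which no $R(w)$ contains an antichain of $n+1$ worlds.*

These frames are irreflexive. Their logic is the Gödel–Löb logic GL extended with the axiom
$$\bigwedge_{i=0}^{n}\Diamond p_i\to\bigvee_{i\neq j}\Diamond\bigl(p_i\wedge(p_j\vee\Diamond p_j)\bigr),$$
and it has the finite model property [6, 8, 9].

Fine's method of selecting maximal worlds puts its satisfiability problem in NP. Given a world $r$ satisfying a formula, keep $r$ and, for each subformula $\Box\beta$, the $R$-maximal worlds among those of $R(r)$ that falsify $\beta$. This keeps at most $n$ worlds per subformula and preserves the truth of all subformulae.

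All our theorems about $\mathcal F_n$ also hold, with the same proofs, for any subclass that contains its finite members.

## 3. PREFERENTIAL SEMANTICS

Formulae are built from atoms using $\neg$, $\wedge$, $\Box$ and the defeasible box, written here as $\widetilde\Box$. The duals of the two boxes are $\Diamond$ and $\widetilde\Diamond$.

DEFINITION 2 ([2]). *A preferential Kripke model is a tuple $\langle W,R,V,\prec\rangle$, where $\langle W,R\rangle$ is a frame, $V$ is a valuation and $\prec$ is a well-founded strict partial order on $W$. The normal successors of $w$ are the members of*
$$S(w):=\min\nolimits_\prec R(w).$$
*We put $w\Vdash\widetilde\Box\alpha$ if and only if $u\Vdash\alpha$ for all $u\in S(w)$. The other connectives have their usual meaning.*

The model is *ranked* if there is a map $\mathrm{rk}$ from $W$ to the ordinals such that $u\prec v$ exactly when $\mathrm{rk}(u)<\mathrm{rk}(v)$. A formula is *satisfiable over* $\mathcal F_n$ if it holds at some world of a preferential Kripke model whose frame is in $\mathcal F_n$. It is *valid* if its negation is not satisfiable.

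We shall often use two familiar properties of minimal elements.

LEMMA 1. *In a preferential Kripke model with transitive $R$:*

1. *If $u\in R(w)\setminus S(w)$, then $d\prec u$ for some $d\in S(w)$.*
2. *If $u\in S(w)\cap R(x)$ and $S(x)\subseteq R(w)$, then $u\in S(x)$. The second assumption holds whenever $w$ sees $x$.*

PROOF. See Appendix A.1. □

## 4. A LOSSY QUEUE IN TWO CHAINS

DEFINITION 3. *A queue automaton $\mathcal Q$ has finitely many states, including $q_0$ and $q_f$, and finitely many transitions. Each transition either writes a letter at the back of a queue or reads a specified letter off its front. $\mathcal Q$ accepts if it can reach $q_f$ from $q_0$ and the empty queue. It accepts with losses if it can do so when letters may also vanish from the queue at any time.*

Acceptance is $\Sigma^0_1$-complete, since a queue can simulate a Turing tape [1]. Acceptance with losses is complete for the class $\mathbf F_{\omega^\omega}$ [7, 15]. In particular it has no algorithm with multiply recursive, let alone primitive recursive, running time. We assume that $q_f$ has a loop reading each letter, so that an accepting run can always end with the empty queue.

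We lay out a run along a chain $A$, with time flowing from top to bottom. A second chain $B$ carries each letter from the world that writes it to the world that reads it.

DEFINITION 4. *A label consists of a side $s\in\{A,B\}$, a phase $i\in\{0,\ldots,11\}$, a mode in $\{1,2,3\}$ and a content. Its shape is the pair $(s,i)$.*

- *On side $A$ the content is a transition of $\mathcal Q$ or an idle step at a state. Its input is the letter read and its output is the letter written, each being blank if there is none.*
- *On side $B$ the content is a letter or the blank, and it serves as both input and output.*

*Labels of modes 2 and 3 must have blank input, and those of mode 3 must also have blank output. Labels of side $A$ and mode 3 must be idle at $q_0$.*

We write $\bar s$ for the side other than $s$, and compute phases modulo 12. The *window* of a label of phase $i$ is $\{i+1,i+2,i+3\}$ if $i$ is even, and $\{i+1,\ldots,i+4\}$ if $i$ is odd. In mode 3 the window is cut off after phase 11 and does not wrap around. Put $i^*=i+6$ for even $i$ and $i^*=i+7$ for odd $i$.

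Take one atom per label. Let $\chi$ say that the current world $x$ has at most one label and that, if it has a label of shape $(s,i)$, the following hold.

**(L1)** All successors of $x$ are labelled. If $x$ has mode 2 or 3, they all have side $s$ and mode 2 or 3. If $x$ has mode 3, they all have mode 3 and phase greater than $i$.

**(L2)** The shapes of the normal successors of $x$ are exactly the $(s,j)$ with $j$ in the window of $x$, together with $(\bar s,i+5)$ and $(\bar s,i^*)$ if $x$ has mode 1.

**(L3)** Let $y\in S(x)$ have shape $(s,i+1)$. Then $y$ has the mode of $x$, or else $i=11$ and its mode is greater by one. On side $A$, the target state of $y$ is the source state of $x$.

**(L4)** Let $z\in S(x)$ have shape $(\bar s,i+5)$. Then the output of $z$ is the input of $x$. If $x$ has a normal successor of shape $(s,i+1)$ and mode 2, then $z$ has mode 3.

Let $\sigma$ say that all successors are labelled, that the shapes of the normal successors are exactly the eight shapes with phase at most 3, that these normal successors have mode 1, and that those of side $A$ are idle at $q_f$. Both $\chi$ and $\sigma$ can be written with modal depth one and size polynomial in $\mathcal Q$.

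LEMMA 2. *In a model over some $\mathcal F_n$, let $o\Vdash\sigma\wedge\Box\chi$, and suppose $R(o)$ contains no antichain of three worlds. Let $X$ be the set of worlds reachable from $o$ by one or more steps to normal successors. Then:*

1. *The worlds of side $s$ in $X$ form a finite chain $(s,0),\ldots,(s,N_s)$, listed in the order $R$, and $(s,j)$ has phase $j\bmod12$. The worlds of mode 1 are those up to some position $M_s$, and those of mode 3 are the last twelve. Here $M_s\equiv N_s\equiv11\pmod{12}$ and $N_s\geq M_s+24$.*
2. *No world of $X$ lies $R$-between two consecutive worlds of a chain.*
3. *The normal successors of $(s,j)$ on its own chain are the next three worlds if $j$ is even and the next four if $j$ is odd, as far as these exist.*
4. *A world $x\in X$ of mode 1 and phase $i$ has exactly two normal successors on the other chain: a world $f(x)$ of phase $i+5$, and the first world $g(x)$ of even position above $f(x)$. The map $f$ is strictly increasing on each side, and $f(s,M_s)=(\bar s,N_{\bar s}-7)$.*

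PROOF. See Appendix A.2. □

From now on we treat the worlds of a chain as numbers. We write $x+1$ for the next world, and call a world even or odd according to its position. Its *colour* is 0 if its position is 0 or 1 modulo 4, and 1 otherwise.

In the intended models $f$ adds a constant $D$ to positions. For example:

| $x$ | $S(x)$ on side $A$ | $f(x)$ | $g(x)$ |
|---|---|---|---|
| $(A,0)$ | $1,2,3$ | $(B,D)$ | $(B,D+1)$ |
| $(A,1)$ | $2,3,4,5$ | $(B,D+1)$ | $(B,D+3)$ |
| $(A,2)$ | $3,4,5$ | $(B,D+2)$ | $(B,D+3)$ |

LEMMA 3. *If $\mathcal Q$ accepts, there is a finite model over $\mathcal F_2$ consisting of an unlabelled world $o\Vdash\sigma\wedge\Box\chi$ and the two chains of Lemma 2. In this model, $u\prec v$ implies that $u$ and $v$ lie on the chains, that they have the same colour, and that the position of $v$ exceeds that of $u$ by at least 3.*

PROOF. See Appendix A.3. □

To use up any width beyond two, we add worlds without successors. Take fresh atoms $p_k$ for $0\leq k<n-2$. Let $\varepsilon_k$ say that the current world is unlabelled, has no successors, and satisfies $p_k$ but none of the other fresh atoms. Put
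$$\Phi_n:=\Diamond\sigma\wedge\Box\chi\wedge\bigwedge_{k<n-2}\Diamond\varepsilon_k .$$
In a model of $\Phi_n$ the map $f$ may skip worlds, and the letters they carry are then lost.

THEOREM 1. *For every $n\geq2$, satisfiability over $\mathcal F_n$ is $\mathbf F_{\omega^\omega}$-hard.*

PROOF. See Appendix A.4. □

## 5. MAKING THE QUEUE RELIABLE

The language has no converse modality with which to say that a world is a value of $f$. We obtain this effect from the transitivity of $\prec$. The first step is to see that $\chi$ already forces long $\prec$-chains.

LEMMA 4. *In the situation of Lemma 2, $u-4\prec u$ for every odd $u\in X$ of position at least 5.*

PROOF. See Appendix A.5. □

Now consider the step from $x$ to $x+1$, and the world $t=g(x)+1$. Since $x$ sees $t$ and $t\notin S(x)$, some $d\in S(x)$ is preferred to $t$. We shall show that $d$ lies on the chain of $x$.

By (L2), $x+1$ needs a normal successor with the shape of $g(x)$. Any such successor beyond $g(x)$ turns out to be less preferred than $t$, and hence than $d$. So if $x+1$ still sees $d$, it must reuse $g(x)$, and nothing is skipped.

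It remains to exclude $d=x+1$. The worlds $x+1$ and $t$ have opposite colours, so it is enough to separate the colours in the preference order. Two extra units of width allow this. For $c\in\{0,1\}$, let $\tau_{s,c}$ say that the current world has side $s$, mode 3 and phase $9+2c$. This describes the last odd world of colour $c$ on side $s$. For $n\geq4$ put
$$\Psi_n:=\Phi_n\wedge\widetilde\Box(\varepsilon_0\vee\varepsilon_1)\wedge\bigwedge_{c\in\{0,1\}}\Diamond\bigl(\Diamond\varepsilon_{1-c}\wedge\widetilde\Diamond\tau_{A,c}\wedge\widetilde\Diamond\tau_{B,c}\bigr).$$

LEMMA 5. *Let $n\geq4$, let $r\Vdash\Psi_n$ in a model over $\mathcal F_n$, and let $o\in R(r)$ satisfy $\sigma$. Then Lemma 2 applies to $o$, and $f(x+1)=f(x)+1$ whenever $x$ has position at least 2 and $x+1$ has mode 1.*

PROOF. See Appendix A.6. □

This gives our main result.

THEOREM 2. *For every $n\geq4$, $\Psi_n$ is satisfiable over $\mathcal F_n$ if and only if $\mathcal Q$ accepts. Hence satisfiability over $\mathcal F_n$ is undecidable, and the set of formulae valid over $\mathcal F_n$ is not recursively enumerable.*

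PROOF. See Appendix A.7. □

Validity is entailment from the empty knowledge base, so entailment in the sense of [2, Definition 6] is undecidable over these classes too.

## 6. DECIDABLE CASES

Separating the colours requires worlds with $e_0\prec t_0$ and $e_1\prec t_1$, but $e_0\not\prec t_1$ and $e_1\not\prec t_0$. No ranked order contains this pattern. In fact ranked orders rule out the lossy encoding as well, because a ranked model can be explored one rank at a time with little memory.

THEOREM 3. *For every $n\geq1$, satisfiability in ranked models over $\mathcal F_n$ is PSPACE-complete.*

PROOF. See Appendix A.8. □

At width one no restriction on the order is needed.

THEOREM 4. *Satisfiability over $\mathcal F_1$ is PSPACE-complete.*

PROOF. See Appendix A.8. □

By Theorems 1 and 4, the polynomial space bound known for K holds over $\mathcal F_n$, with unrestricted preference orders, exactly when $n=1$.

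## 7. DISCUSSION AND RELATED WORK

Britz and Varzinczak developed defeasible modalities further in [3], and studied a variant that orders pairs of worlds in [4]. Chafik et al. [5] proved decidability for a fragment of linear temporal logic with defeasible operators. Theorem 4 concerns chains with no infinite ascent, so it is a separate result. We know of no earlier example in which the operators of [2] destroy decidability.

Other enrichments are known to do so, notably the universal modality [16]. There are also undecidable, finitely axiomatized logics of transitive frames, obtained by coding a machine into the axioms [6]. Here the base logic is a standard one and the machine appears only in the input formula.

Meenakshi and Ramanujam [13] proved undecidability for temporal logics of message-passing diagrams with modalities for immediate neighbours. Our frames have no distinguished processes or messages, and both of our boxes look forward along one transitive relation.

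The general plan of Section 4 is borrowed. The observation that forward-looking constraints describe faulty channels, and the device of running a computation backwards, appear in work on metric temporal logic [14] and on products with expanding domains [10]. Reading each letter a fixed time after it is written also comes from the metric setting. What we add is the way defeasible modalities force the two chains, and the use of the preference order to remove the faults.

Finally, Lehmann and Magidor [12] showed that preferential and ranked models give the same entailment from propositional conditional knowledge bases. For defeasible modalities over $\mathcal F_4$, the choice between them separates undecidability from polynomial space.

## 8. CONCLUSION AND FUTURE WORK

Defeasible necessity can turn a finitely axiomatized logic with NP-complete satisfiability into one that has no recursive axiomatization. On the frames studied here, requiring ranked preferences restores decidability.

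We have not determined whether satisfiability over $\mathcal F_2$ and $\mathcal F_3$ is decidable. Our proof also uses the absence of infinite ascending chains, and it forces the worlds of $X$ to be irreflexive. It therefore leaves open the corresponding questions for all frames of K4 or S4 of bounded width.

# APPENDIX

## A. PROOFS OF MAIN RESULTS

### A.1 Proof of Lemma 1

For (1), take a minimal element of $\{d\in R(w)\mid d\prec u\}$. By transitivity of $\prec$ it is minimal in $R(w)$. For (2), if $u\notin S(x)$ then (1) gives $d\in S(x)\subseteq R(w)$ with $d\prec u$, contradicting $u\in S(w)$. □

### A.2 Proof of Lemma 2

Let $w\in X\cup\{o\}$. By Lemma 1(2),
$$u,v\in S(w)\ \text{ and }\ uRv\quad\text{imply}\quad v\in S(u).\tag{1}$$
By (L2), no world of $X$ has a normal successor of its own shape. Its normal successors on the other side differ from it in phase by 5, 6 or 7. So two distinct members of $S(w)$ are incomparable if they have the same shape, or if they have opposite sides and phases at cyclic distance at most 4.

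In particular $S(w)$ has at most two members of each shape. As there are no infinite paths, König's lemma shows that $X$ is finite. By Dilworth's theorem, $X$ is the disjoint union of two chains.

**The chains are the two sides.** Call a world *silent* if it has mode 2 or 3. A path of normal successors on one side can end only at a world with an empty window, so both sides have silent worlds in $X$. Silent worlds of opposite sides are incomparable by (L1). We may therefore name the chains $C_A$ and $C_B$ so that the silent worlds of side $s$ lie in $C_s$.

Call a world *well placed* if it lies in the chain named after its side. We show, by induction from the top of $X\cup\{o\}$, that all members of $S(w)$ are well placed. For silent $w$ this follows from (L1). Otherwise there are two cases.

- If $w=o$, members of $S(w)$ with opposite sides are incomparable.
- If $w$ has mode 1 and shape $(s,i)$, the members of shape $(\bar s,i+5)$ are incomparable with all members of side $s$. Those of shape $(\bar s,i^*)$ are incomparable with those of shape $(s,i^*-3)$, and $i^*-3$ is in the window.

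In both cases the members of one side lie in one chain and those of the other side lie in the other. Choose two members $u,v$ of the same side, with $uRv$. By (1) and the induction hypothesis for $u$, the world $v$ is well placed. Hence all of $S(w)$ is. Every world of $X$ belongs to some $S(w)$, so $C_s$ consists of the worlds of side $s$.

**Consecutive worlds.** Regard $o$ as a world of phase $-1$ preceding both chains. Let $x\in C_s\cup\{o\}$ have phase $i$, and let $y$ be the next world of $C_s$.

Suppose $xRwRy$ with $w\in C_{\bar s}$. Then $x$ is not silent, so it has normal successors of at least three shapes on side $s$. All are seen by $w$, and so they are normal for $w$ by Lemma 1(2). This contradicts (L2), and item 2 follows.

Next, $y\in S(w)$ for some $w\in X\cup\{o\}$. If $w\in C_s\cup\{o\}$, then $w$ equals or sees $x$. If $w\in C_{\bar s}$, we have just shown that $x$ does not see $w$, so $w$ sees every world of $X$ that $x$ sees. Either way $S(x)\subseteq R(w)$, and Lemma 1(2) gives $y\in S(x)$.

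Thus the phase of $y$ is among $i+1,\ldots,i+4$, and $x$ has a normal successor $u$ of shape $(s,i+1)$. If $u\neq y$, then $u\in S(y)$ by (1), although $i+1$ is not in the window of $y$. So $y=u$, and the phases are as stated. The last world of each chain has an empty window, hence mode 3 and phase 11. The rest of item 1 follows from $\sigma$, (L1) and (L3).

If $u\in S(x)\cap C_s$, then $u$ is normal for every world of $C_s$ from $x$ up to the predecessor of $u$. None of these can have the phase of $u$. So $u$ is the first world of its phase above $x$, which proves item 3. This argument also shows that $S(o)$ consists of the first four worlds of each chain.

**The maps $f$ and $g$.** Let $x$ have mode 1 and shape $(s,i)$. Its normal successors of side $\bar s$ lie on a chain, so there is exactly one of each permitted shape. Call the one of phase $i+5$ $f(x)$, and the other $g(x)$. By (1), one is normal for the other. Item 3 and their phases then force $g(x)=f(x)+1$ for even $i$, and $g(x)=f(x)+2$ for odd $i$.

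If $x+1$ has mode 1 and $f(x+1)\leq f(x)$, then $x+1$ sees $f(x)$. So $f(x)\in S(x+1)$, contrary to (L2). Finally, $f(s,M_s)$ has phase 4, and it has mode 3 by (L4). Its position is therefore $N_{\bar s}-7$. □

### A.3 Proof of Lemma 3

**Scheduling.** Take an accepting run that ends with the empty queue. We give its steps strictly increasing real times, starting at 0, so that each letter is read exactly one unit after it is written. Call that moment the letter's deadline. Schedule each read at the earliest deadline of a letter in the queue. Schedule each write after the preceding step and before all such deadlines. This is always possible, since the deadlines in the queue remain distinct and later than the current time.

Choose $D\geq17$ with $D\equiv5\pmod{12}$, so large that $t\mapsto\lfloor2Dt\rfloor$ is injective on these times. Choose $N\equiv11\pmod{12}$, and put the step of time $t$ at position $N-12-\lfloor2Dt\rfloor$ of side $A$. Take $N$ large enough that all these positions are at least 4 and that $M:=N-7-D\geq11$. Then $M\equiv11\pmod{12}$, and a letter written at position $k$ is read at position $k-2D$.

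**Frame and labels.** The worlds are $o$ and the pairs $(s,j)$ with $0\leq j\leq N$. The world $o$ sees all the others. The world $(s,j)$ sees $(s,k)$ when $k>j$, and sees $(\bar s,k)$ when $j\leq M$ and $k\geq j+D$. This frame is in $\mathcal F_2$.

Assign phases and modes as in Lemma 2, with $M_s=M$ and $N_s=N$. Fill the unused positions of side $A$ with idle steps at the current state of the run. Let $(B,j)$ carry the output of $(A,j+D)$ if $j\leq M$, and the blank otherwise.

**Preference order.** Let $\prec$ be the transitive closure of the following edges, wherever their endpoints exist:
$$(s,j)\to(s,j+3),\quad(s,j)\to(s,j+4)\qquad(j\text{ odd}),$$
$$(s,j)\to(\bar s,j+D)\qquad(j\text{ even}).$$
Every edge preserves colour and increases position by at least 3.

Fix $x=(s,j)$ and let
$$U=\{(s,k)\mid k>j\}\cup\{(\bar s,k)\mid k\geq j+D\}.$$
No edge leaves $U$, so its minimal elements are those with no incoming edge from $U$.

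- On side $s$, the next three worlds (for even $j$) or four worlds (for odd $j$) have no such edge. Every later world has one from side $s$.
- An odd world $(\bar s,k)\in U$ has an edge from $(s,k-D)$, and is minimal exactly when $k=j+D$.
- An even world $(\bar s,k)\in U$ has only the edge from $(\bar s,k-3)$, and is minimal exactly when $k\leq j+D+2$.

If $j\leq M$, then $R(x)=U$. Otherwise $R(x)$ is the part of $U$ on side $s$. In both cases (L2) follows. The normal successors of $o$ are the worlds of position at most 3, so $o\Vdash\sigma$.

Conditions (L1) and (L3) are immediate, as is the mode requirement of (L4). Inputs and outputs match on side $B$ by construction. For $(A,j)$ with $j+D\leq M$, they match by the schedule. If $j\leq M<j+D$, then $(B,j+D)$ is blank, and $(A,j)$ reads nothing because $j+2D>N-7$. □

### A.4 Proof of Theorem 1

Suppose $\mathcal Q$ accepts. To the model of Lemma 3 add worlds $e_k\Vdash\varepsilon_k$ for $k<n-2$, and a root that sees all other worlds. The result is a finite model of $\Phi_n$ over $\mathcal F_n$.

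Conversely, let $r\Vdash\Phi_n$ over $\mathcal F_n$, and choose $o\Vdash\sigma$ and $e_k\Vdash\varepsilon_k$ in $R(r)$. The $e_k$ are incomparable with each other and with all worlds of $R(o)$. Hence $R(o)$ has no antichain of three worlds, and Lemma 2 applies.

Read from top to bottom, chain $A$ is a path of $\mathcal Q$ from $q_0$ to $q_f$. Suppose $x$ reads the letter $a$. Then $f(x)$ carries $a$ and so has mode 1. Thus $f(f(x))$ is defined, writes $a$, and lies above $x$. Since $f$ is strictly increasing, the reads are matched, injectively and in order, with earlier writes. Losing the unmatched letters shows that $\mathcal Q$ accepts with losses.

Finally, given any queue automaton, add at every state a loop reading each letter. For the resulting automaton, acceptance and acceptance with losses are both equivalent to acceptance with losses of the original. Its formula $\Phi_n$ gives the reduction. □

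### A.5 Proof of Lemma 4

For a world $y$ of position at least 4, put $\ell(y)=y-4$ if $y$ is odd and $\ell(y)=y-3$ if $y$ is even. Then $\ell(y)$ is odd and has the colour of $y$. By Lemma 2(3), $y$ is normal for $\ell(y)$ but not for $\ell(y)-1$. Lemma 1(1) gives a normal successor $d$ of $\ell(y)-1$ with $d\prec y$, and $\ell(y)$ cannot see $d$. Therefore:

> (∗) Some $d\prec y$ is not seen by $\ell(y)$ and is one of $\ell(y)$, $f(\ell(y)-1)$ and $g(\ell(y)-1)$. The last two are possible only if $\ell(y)-1$ has mode 1.

Let $u\geq5$ be odd and of side $s$, and put $z=u-5$. If $z$ does not have mode 1, then (∗) gives the result. So assume it does. Let $x=f(z)-1$ if that world has mode 1, and let $x=(\bar s,M_{\bar s})$ otherwise. In both cases $x<f(z)$.

We claim that $f(x)\geq z+9$. In the first case, $f(x)\leq z$ would put $z$ between $x$ and $x+1$. So $f(x)>z$, and its phase is that of $z+9$. In the second case, the position of $f(x)$ is $N_s-7\geq M_s+17$.

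The worlds $f(x)$ and $g(x)$ have opposite colours. Let $v$ be the one with the colour of $u$. Since $v\geq u+4$, the sequence $v,\ell(v),\ell(\ell(v)),\ldots$ passes through $u$.

Let $y\geq u$ be a term with $y\preceq v$. Then $\ell(y)-1\geq z$. So $f(\ell(y)-1)$ and $g(\ell(y)-1)$, if defined, are at least $f(z)$ and are seen by $x$. As $v\in S(x)$, neither can be preferred to $y$. By (∗), $\ell(y)\prec y$. Induction along the sequence yields $\ell(u)\prec u$. □

### A.6 Proof of Lemma 5

Lemma 2 applies as in Appendix A.4.

**Separating the colours.** Fix $c$. The $n$ formulae $\tau_{A,c},\tau_{B,c},\varepsilon_0,\ldots,\varepsilon_{n-3}$ are mutually exclusive, and each holds somewhere in $R(r)$. By (L1) and the definition of $\varepsilon_k$, the worlds of $R(r)$ satisfying any of them form an antichain. Hence each holds at exactly one world of $R(r)$. Call these worlds $t_{s,c}$ and $e_k$. The world $t_{s,c}$ must be the last odd world of colour $c$ on chain $s$.

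By the last conjunct of $\Psi_n$, $t_{s,c}$ is normal for a world that sees $e_{1-c}$. So $e_{1-c}\not\prec t_{s,c}$. By Lemma 4, every odd $u$ of side $s$ and colour $c$ satisfies $u\preceq t_{s,c}$. Also $S(r)\subseteq\{e_0,e_1\}$, so Lemma 1(1) gives $e_0\prec u$ or $e_1\prec u$. Thus
$$e_c\prec u\quad\text{and}\quad e_{1-c}\not\prec u\qquad\text{for all odd }u\in X\text{ of colour }c.\tag{2}$$

**Claim.** *Let $x\in X$. If $x+1$ has mode 1 and colour $c$, and $e_c\prec x+1$, then $g(x)\in S(x+1)$ and $f(x+1)=f(x)+1$.*

Put $p=g(x)$ and $t=p+1$. The phases show that $t$ is odd and of colour $1-c$. By (2), $x+1\not\prec t$.

Since $t\in R(x)\setminus S(x)$, there is $d\in S(x)$ with $d\prec t$. By Lemma 2(3), the worlds $f(x)$, $p$ and $t$ are all normal for $f(x)-1$. (This world exists because $f$ is increasing and its first value has phase 5.) So $d$ is neither $f(x)$ nor $p$. Hence $d$ lies on the chain of $x$. As $d\neq x+1$, the world $x+1$ sees $d$.

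By (L2), $x+1$ has a normal successor $p'$ with the shape of $p$. We have $p'\geq f(x+1)>f(x)\geq p-2$, so either $p'=p$ or $p'\geq p+12$.

Suppose $p'\geq p+12$, and let $z=\ell(p')-1$. Then $x$ sees $z$. By Lemma 2(2), $f(z)$ and $g(z)$, if defined, lie strictly above $x+1$. They cannot be preferred to $p'\in S(x+1)$, so (∗) gives $\ell(p')\prec p'$. With Lemma 4 we obtain
$$d\prec t\prec\ell(p')\prec p',$$
which contradicts $p'\in S(x+1)$.

Thus $p'=p$. Now $f(x)<f(x+1)\leq p$, and the phases give $f(x+1)=f(x)+1$. This proves the Claim.

**Applying the Claim.** By (2), its hypothesis $e_c\prec x+1$ holds whenever $x+1$ is odd. It remains to show that $e_c\prec u$ for every even $u\geq4$ of mode 1 and colour $c$.

Let $z=u-4$, so that $\ell(u)=z+1$. By the Claim in the odd case, $z+1$ sees $g(z)$. So (∗) gives $z+1\prec u$ or $f(z)\prec u$. Both $z+1$ and $f(z)$ are odd and of colour $c$, and (2) yields $e_c\prec u$. □

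### A.7 Proof of Theorem 2

Suppose $\mathcal Q$ accepts. Extend the model of Lemma 3 with unlabelled worlds $r,w_0,w_1$ and with $e_k\Vdash\varepsilon_k$ for $k<n-2$. Let $r$ see all other worlds. Let $w_c$ see $e_{1-c}$ and the last three worlds of each chain. The frame is transitive, and $R(r)$ is covered by $n$ chains: $o$ with side $A$, side $B$, $\{w_0,e_1\}$, $\{w_1,e_0\}$, and the remaining singletons $\{e_k\}$.

For $c\in\{0,1\}$, make $e_c$ preferred to every world of colour $c$. Make $e_0$ preferred also to $o$, $w_0$, $w_1$ and the $e_k$ with $k\geq2$. Since the old order respects colours, this is a strict partial order. The normal successors of the old worlds are unchanged, and $S(r)=\{e_0,e_1\}$.

By Lemma 3, there are no preferences among the six labelled worlds seen by $w_c$. Those of colour $c$ are therefore normal for $w_c$. So $r\Vdash\Psi_n$.

Conversely, suppose $\Psi_n$ is satisfiable over $\mathcal F_n$. By Lemma 5, there are constants $D_s$ with
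$$f(s,j)=(\bar s,j+D_s)\qquad(2\leq j\leq M_s).$$
The phases give $D_s\geq5$, and Lemma 2(4) gives $M_s+D_s=N_{\bar s}-7$. Put $E=D_A+D_B$.

As in Appendix A.4, chain $A$ describes a path from $q_0$ to $q_f$. Its lowest four steps are idle, and a read at position $j$ is matched with a write at position $j+E$.

Consider any write at a position $k\geq E+2$. It does not have mode 3, so $k\leq N_A-12$. It follows that
$$2\leq k-D_B\leq M_B\qquad\text{and}\qquad2\leq k-E\leq M_B-D_A\leq M_A.$$
By (L4), its letter is carried by $(B,k-D_B)$ and read at $(A,k-E)$. So every unmatched write occurs later in the run than every matched write. The $i$-th read therefore takes the $i$-th letter written, and $\mathcal Q$ accepts without losses.

Satisfiability is thus $\Sigma^0_1$-hard. Validity is $\Pi^0_1$-hard, and so it is not recursively enumerable. □

### A.8 Proofs of Theorems 3 and 4

**Lower bounds.** Take a deterministic polynomial-space machine that loops forever unless it accepts, and fix an input. Encode its configurations by polynomially many atoms. Let $\mathit{init}$ and $\mathit{acc}$ describe the initial and accepting configurations, and let the propositional formula $\nu_p$ give the next value of the atom $p$. Put
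$$\theta:=\neg\mathit{acc}\to\Bigl(\widetilde\Diamond\top\wedge\bigwedge_p\bigl((\nu_p\to\widetilde\Box p)\wedge(\neg\nu_p\to\widetilde\Box\neg p)\bigr)\Bigr).$$
An accepting computation, viewed as a chain with ${\prec}=R$, is a ranked model of $\mathit{init}\wedge\theta\wedge\Box\theta$. Conversely, in any model of this formula, steps to normal successors follow the computation until it accepts. Over $\mathcal F_n$ they cannot continue forever.

**Notation for the upper bounds.** Given $\alpha$, let $\Sigma$ consist of the subformulae of $\alpha$, $\Box\bot$ and $\widetilde\Box\bot$, and let $m=|\Sigma|$. A *type* is a subset of $\Sigma$ that respects the Boolean connectives and contains both or neither of $\Box\bot$ and $\widetilde\Box\bot$. Modal formulae below range over $\Sigma$.

If $r\Vdash\alpha$, let $G$ consist of $r$ and, for each $\Box\beta$, the $R$-maximal worlds among those of $R(r)$ that falsify $\beta$. Then $|G|\leq1+nm$. Each world of $\{r\}\cup R(r)$ that falsifies $\Box\beta$ sees a member of $G$ that falsifies $\beta$. By Savitch's theorem, nondeterministic algorithms suffice.

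**Theorem 3.** A *certificate* is a finite strict partial order $(U,<)$ with a least element $r$, whose other elements are partitioned into $n$ chains. Each $u$ has a type $H(u)$ and values $\mathrm{rk}(u),\rho(u)$ in a common linear order. We require $\alpha\in H(r)$ and the following.

**(a)** If $u<v$, then:

- $\rho(u)\leq\mathrm{rk}(v)$ and $\rho(u)\leq\rho(v)$;
- if $\Box\beta\in H(u)$, then $\beta,\Box\beta\in H(v)$;
- if $\widetilde\Box\beta\in H(u)$, then $\beta\in H(v)$ when $\mathrm{rk}(v)=\rho(u)$, and $\widetilde\Box\beta\in H(v)$ when $\rho(v)=\rho(u)$.

**(b)** If $\Box\beta\notin H(u)$, then $\beta\notin H(v)$ for some $v>u$. If $\widetilde\Box\beta\notin H(u)$, then $\beta\notin H(v)$ for some $v>u$ with $\mathrm{rk}(v)=\rho(u)$.

Taking $\beta=\bot$ shows that $\rho(u)$ is the least rank above $u$ whenever $u$ is not maximal. By induction on formulae, a certificate is then a ranked model of $\alpha$. Note also that the relation on pairs $(u,v)$ described by the three clauses of (a) is transitive.

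Conversely, take a ranked model with $r\Vdash\alpha$. Let $\rho(u)$ be the least rank in $R(u)$, or $\infty$ if $R(u)$ is empty. Extend $G$ as follows. For each selected $u$ and each $\widetilde\Box\beta$ false at $u$, select one successor of $u$ that is $R$-maximal among the worlds of $R(r)$ of rank $\rho(u)$ that falsify $\beta$.

By König's lemma the resulting set $U$ is finite. With a Dilworth partition it is a certificate. The set $U\setminus G$ has at most $nm$ worlds of each rank. Each of its members $v$ is a normal successor of some world, so $\mathrm{rk}(v)\leq\rho(v)$. In particular, ranks do not decrease along the chains of $U\setminus G$.

For each rank $k$ occurring in $U$, let $U_k$ consist of $G$, the worlds of $U$ of rank $k$, and the last world of rank below $k$ in each chain of $U\setminus G$. These sets have size $O(nm)$, and the sets containing a given world are consecutive.

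Every witness needed in (b) can be found in some $U_k$ that also contains $u$. For $\Box$ this is clear. For $\widetilde\Box$ take $k=\rho(u)$: if $u\notin G$ and $\mathrm{rk}(u)<k$, then $u$ is the last world of rank below $k$ in its chain.

The algorithm guesses these sets in turn, keeping $G$ throughout. For each set it guesses the types, the chain numbers, the order $<$ and the relative order of the values, consistently with the preceding set. It checks that:

- (a) holds within the set, $r$ is least, and worlds with the same chain number are comparable;
- outside $G$, the highest world of each chain is retained, and new worlds of that chain lie above it;
- each world meets its witnesses for (b) before it is discarded or the run ends.

This takes polynomial space. It remains to glue the sets of an accepting run together. If two strict partial orders agree on their common elements, the transitive closure of their union is a strict partial order that restricts to each. Two total preorders that agree on their common elements likewise have a common extension. So the sets can be glued one at a time. The checks preserve the $n$ chains and give (b), and (a) extends by transitivity. The result is a certificate. □

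**Theorem 4.** Now a *certificate* consists of types $H_0,\ldots,H_k$ with $\alpha\in H_0$ and sets $S_j\subseteq\{j+1,\ldots,k\}$, subject to the following.

**(c)** $\Box\beta\in H_j$ if and only if $\beta\in H_u$ for all $u>j$. Likewise, $\widetilde\Box\beta\in H_j$ if and only if $\beta\in H_u$ for all $u\in S_j$.

**(d)** For $j<k$, we have $S_j\setminus\{j+1\}\subseteq S_{j+1}$. If $j+1\notin S_j$, then $S_j=S_{j+1}$.

We first turn a certificate into a model on the chain $0<\cdots<k$. By (c) for $\bot$, $S_j\neq\emptyset$ when $j<k$. Call $u\geq1$ *active* if $u\in S_{u-1}$. By (d), all members of each $S_j$ are active.

Draw an edge $d\to u$ if $d$ is active and either $u$ is not active, or $u>d$ and $u\notin S_{d-1}$. These edges form no cycle. Let $\prec$ be their transitive closure.

If $u\in S_j$, then by (d) every edge into $u$ starts at a position at most $j$. Edges between active positions go upwards, so $u$ is minimal among the positions above $j$.

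If $u>j$ and $u\notin S_j$, let $d$ be the least member of $S_j$. By (d), $S_{d-1}=S_j$ and no position strictly between $j$ and $d$ is active. So $d\to u$. Hence $S(j)=S_j$, and (c) shows that we have a model of $\alpha$.

Conversely, let $r\Vdash\alpha$ over $\mathcal F_1$. Consider the following *tests*, of which there are at most $2m+1$. For each $\widetilde\Box\beta$, take the set of worlds falsifying $\beta$. For each $w\in G$, take the set of worlds that equal or see $w$.

Starting from $x_0=r$, choose at $x_j$ a representative in $S(x_j)$ of each test that meets $S(x_j)$. Keep the previous representative if $x_j$ sees it, as Lemma 1(2) permits. Let $x_{j+1}$ be the $R$-least world among these representatives and the members of $G\cap R(x_j)$. Stop when $R(x_j)=\emptyset$.

The sequence is finite, and it contains $G$ and every representative. Let $H_j$ be the type of $x_j$, and let $S_j$ contain the indices of the representatives chosen at $x_j$. Then (c) and the first part of (d) hold.

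If $x_{j+1}$ is not a representative at $x_j$, it belongs to $G$ and its test misses $S(x_j)$. Then $S(x_j)\subseteq R(x_{j+1})$, and Lemma 1(2), applied in both directions, gives $S(x_j)=S(x_{j+1})$. The representatives are therefore unchanged, which completes (d).

So it suffices to search for certificates with all $|S_j|\leq2m+1$. The algorithm moves from left to right, storing $H_j$ and one token, with its type, for each member of $S_j$. A token is removed when it is guessed to be the current position. The algorithm checks (d) and the $\widetilde\Box$-part of (c) directly. For the $\Box$-part it checks that $\Box\beta\in H_j$ exactly when $\beta,\Box\beta\in H_{j+1}$. It accepts when no tokens remain and the current type contains every $\Box\beta$. This takes polynomial space. □
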